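# Comparison with product measures via Rademacher complexity, and high dimensional Lasso with hidden linear covariates and unknown link

Claude

*Autonomous unpublished manuscript*

*Short title: Comparison with product measures*

**Abstract.** To any random vector, however dependent its coordinates, we attach a random product measure with two properties. It has no more relative entropy on average, and the vector obeys a uniform law of large numbers with respect to it, governed by classical (non-sequential) Rademacher complexity. This bounds the error of the mean-field approximation on general product spaces, the minimax regret of models with independent observations, and the rate in Sanov's theorem. In the identically distributed case, the resulting scale-free bounds are optimal up to absolute constants for every function class. In general a logarithmic factor can appear, and we show that it is necessary. As an application we obtain a one-sided stochastic Lipschitz condition and Lasso error bounds for likelihoods with hidden covariates, several linear combinations and an unknown link.

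## 1 Introduction

Error bounds for the Lasso with a nonlinear loss usually rest on one estimate. The random part of the total loss at $u$ should differ from that at the true value $\theta$ by at most a multiple of $\sqrt{N\ln p}\,\|u-\theta\|_1$. Chi [9] called this local stochastic Lipschitz continuity and proved it in two settings by comparing Rademacher averages. In the first, the loss is a known function of several linear combinations of observed covariates. This case is now well understood [18, 26]. In the second, the covariates are hidden. There the bound grows with the radius of the search domain, and it needs a smooth link bounded away from zero and infinity. The same paper sets aside the estimation of an unknown link as beyond the available methods.

One would like to know whether the Rademacher complexity of the *complete data* model is all that is needed, whatever part of the data is hidden. Suppose the complete data have density $e^{f-\Lambda(f)}$ with respect to a product measure $\mu$, where $f(z)=\sum_i f_i(z_i)$ ranges over a class $F$. A quantity that can only decrease when variables are hidden is the Shtarkov integral
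$$
S(F)=\int\sup_{f\in F}e^{f-\Lambda(f)}\,d\mu ,
$$
whose logarithm is the minimax regret under logarithmic loss [24]. For Gaussian location models, $\ln S$ is at most the Gaussian width, by an inequality of Tsirelson, McMullen and Vitale (see [27, 19]). The difficulty in general is that $S(F)$ is dominated by atypical samples. Under the law that describes them the coordinates are dependent, so ordinary symmetrization does not apply.

Our main result, Theorem 2.1, restores symmetrization for every law $P$ on a product space. If $Z\sim P$, there is a product measure $\xi^Z$, depending on $Z$, such that
$$
\mathsf E\,\mathrm{KL}(\xi^Z\|\mu)\le \mathrm{KL}(P\|\mu),
\qquad
\mathsf E\sup_{f\in F}\,[f(Z)-\xi^Zf]\le 8\,\mathcal R(F)
$$
for all product measures $\mu$ and all classes $F$ at once. Here $\mathcal R$ is an integral of classical Rademacher averages over subsamples. It follows that $\ln S(F)\le8\mathcal R(F)$, with no variance term and no further dependence on the range of $F$.

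The closest earlier work is of three kinds.

* *Regret.* The bounds in [20, 6] use covering numbers in the uniform norm. Grünwald and Mehta [14] bound $S$ through Rademacher complexity. They use Talagrand's inequality, which needs bounded losses and leaves a variance term.
* *Mean-field approximation.* Following [8, 13], Augeri [2] bounded the error on the discrete cube by the Rademacher width of the gradients. On general product spaces, Austin [3] uses covering numbers in the uniform norm.
* *Sanov's theorem.* Large deviation principles for empirical processes are studied in [28]. Conditioning in a fixed order, as in [11], leads to *sequential* Rademacher complexity [23].

These complexities can be far apart. Indicators of half-lines have no finite cover at small scales in the uniform norm, and their sequential complexity is of order $N$. Their classical complexity is of order $\sqrt N$.

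Our proof combines two known devices. One is conditioning on a random set of coordinates, used in correlation rounding [22, 15]. The other is symmetrization over the choice of a subsample, used in transductive learning [12]. The link between them is that a sample redrawn conditionally on a random set of coordinates is independent of that set.

Section 2 gives the comparison theorems, including a localized version. Section 3 treats Sanov's theorem and the lower bounds. Section 4 derives stochastic Lipschitz conditions for hidden variable models, and Section 5 applies them to the Lasso. Auxiliary lemmas are proved in the Appendix.

### 1.1 Notation

Let $\Omega=\Omega_1\times\dots\times\Omega_N$ be a product of standard Borel spaces. All measures are probability measures, and $\nu f=\int f\,d\nu$. The letter $C$ denotes absolute constants.

An *additive class* is a nonempty set $F$ of tuples $f=(f_1,\dots,f_N)$ of bounded measurable functions $f_i:\Omega_i\to\mathbb R$. No common bound is assumed. We write $f(z)=\sum_i f_i(z_i)$ and, for a product measure $\mu=\bigotimes\mu_i$, $\Lambda(f)=\ln\mu e^f$. Classes are taken to be countable. This also covers any class whose members are bounded pointwise limits from a countable subclass.

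Let $\varepsilon_i$ be Rademacher variables and $\delta_i$ Bernoulli($t$) variables, all independent. Define
$$
R_t(F)=\sup_{z\in\Omega}\mathsf E\sup_{f\in F}\sum_{i\le N}\delta_i\varepsilon_if_i(z_i),
\qquad
\mathcal R(F)=\int_0^1R_t(F)\,\frac{dt}{t}.
$$
A class $G$ of functions on a single space is identified with the additive class $\{(g,\dots,g):g\in G\}$. In that case $R_1$ is the usual worst case Rademacher complexity, which we denote by $\mathrm{Rad}_N(G)$.

We often use the Gibbs principle: for bounded $H$,
$$
PH-\mathrm{KL}(P\|\mu)\le\ln\mu e^H,\quad\text{with equality if } dP\propto e^H d\mu. \tag{1.1}
$$

## 2 Comparison theorems for product measures

The following lemma relates $\mathcal R$ to the familiar quantities.

**Lemma 2.0.** *$R_t(F)$ is nondecreasing in $t$, and*
$$
R_1(F)\le\mathcal R(F)\le(1+\ln N)R_1(F).
$$
*If $R_1(F)<\infty$, then $F$ is uniformly bounded. For a class $G$ on a single space, $\mathcal R(G)\le4\,\mathrm{Rad}_N(G)$.*

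**Theorem 2.1.** *Let $Z$ have an arbitrary law $P$ on $\Omega$. There is a measurable family of product measures $\xi^z=\bigotimes_i\xi_i^z$, $z\in\Omega$, depending only on $P$, such that for every product measure $\mu$,*
$$
\mathsf E\,\mathrm{KL}(\xi^Z\|\mu)\le\mathrm{KL}(P\|\mu), \tag{2.1}
$$
*and for every additive class $F$,*
$$
\mathsf E\sup_{f\in F}\,[f(Z)-\xi^Zf]\le8\,\mathcal R(F). \tag{2.2}
$$

**Theorem 2.2.** *For every product measure $\mu$ and additive class $F$,*
$$
\ln S(F)\le8\,\mathcal R(F). \tag{2.3}
$$
*Furthermore, let $H:\Omega\to\mathbb R$ be bounded and measurable, with*
$$
H(z)-H(z')\le\sup_{f\in F}\,[f(z)-f(z')],\qquad z,z'\in\Omega. \tag{2.4}
$$
*Then, with the supremum taken over product measures $\xi$,*
$$
0\le\ln\int e^Hd\mu-\sup_\xi\,[\xi H-\mathrm{KL}(\xi\|\mu)]\le10\,\mathcal R(F). \tag{2.5}
$$

Condition (2.4) holds whenever $F$ contains the discrete gradients $f^w$, $w\in\Omega$, of $H$. Here $f_i^w(x)$ is the value of $H$ at $w$ with its $i$th coordinate replaced by $x$, plus any constant not depending on $x$. To see this, let $W_i$ equal $z_i$ with probability $s$ and $z_i'$ otherwise, independently. Then $\frac{d}{ds}\mathsf EH(W)=\mathsf E[f^W(z)-f^W(z')]$, and we integrate over $s\in[0,1]$. Thus (2.5) needs no smoothness, convexity or linear structure.

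**Example 2.1.** Let $\Omega_i=\mathbb R^d$ and
$$
H(z)=\sum_{i<j}J_{ij}\mathbf 1\{\|z_i-z_j\|_2<r\},
$$
where $J$ is symmetric with zero diagonal. The gradients have the form $f_i=\sum_jJ_{ij}\mathbf 1_{B_j}$ with open balls $B_j$. Since balls have VC dimension $d+1$, the standard entropy bound gives $\mathsf E\sup_B\sum_ia_i\varepsilon_i\mathbf 1_B(z_i)\le C\sqrt d\,\|a\|_2$. Summing over $j$ gives $R_t\le C\sqrt{tdN}\,\|J\|_{\rm F}$, where $\|J\|_{\rm F}$ is the Frobenius norm. Hence the mean-field error is at most $C\sqrt{dN}\,\|J\|_{\rm F}$ for all $\mu_1,\dots,\mu_N$.

The bound (2.3) is homogeneous in $F$, which suits norm penalties. For a small class at a fixed scale, the next result can be better.

**Theorem 2.3.** *Suppose $\mu_ie^{f_i}=1$ and $|f_i-f_i'|\le B$ for all $f,f'\in F$ and $i\le N$. Put $a=1/(16+4B)$ and*
$$
O_t(F)=\sup_{s\le t}\,\sup_{z\in\Omega}\mathsf E\sup_{g\in F-F}\sum_{i\le N}\delta_i\Big[\varepsilon_ig_i(z_i)-\frac a{16}\,g_i(z_i)^2\Big],
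$$
*where the $\delta_i$ are now Bernoulli($s$). Then*
$$
\ln S(F)\le16\int_0^1O_t(F)\,\frac{dt}t. \tag{2.6}
$$

For example, let $G$ be a class of log densities on one space satisfying these conditions. Suppose its $L_2(Q)$ entropy at scale $\epsilon$ is at most $A(B/\epsilon)^\alpha$ for all $Q$, with $0<\alpha<2$. By [17], for $V\subset\mathbb R^m$ with covering numbers $\mathcal N$ in the normalized Euclidean norm,
$$
\mathsf E\sup_{v\in V}\sum_j(\varepsilon_jv_j-cv_j^2)\le C\inf_{\epsilon>0}\Big[c^{-1}\ln\mathcal N(\epsilon)+\sqrt m\int_0^\epsilon\sqrt{\ln\mathcal N(s)}\,ds\Big].
$$
Taking $\epsilon=Bm^{-1/(2+\alpha)}$ and applying (2.6) gives $\ln S(G)\le C_{A,\alpha}(1+B)N^{\alpha/(2+\alpha)}$. For fixed $B$ this order is known [14]. Here the dependence on $B$ is linear, although the likelihood ratios may be as large as $e^B$.

### 2.1 Proofs

*Proof of Theorem 2.1.* For each $T\subset\{1,\dots,N\}$, fix a regular conditional law of $Z_{T^c}$ given $Z_T=z_T$. Let $m_{T,i}^z$, $i\notin T$, be its marginals. From now on $T=\{i:\delta_i=1\}$, where the $\delta_i$ are Bernoulli($t$) and independent of $Z$. Define
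$$
\xi_i^z=\int_0^1\frac{1}{1-t}\,\mathsf E_\delta\big[\mathbf 1\{i\notin T\}\,m_{T,i}^z\big]\,dt .
$$
Since $\Pr\{i\notin T\}=1-t$, this is a finite convex combination of the $m^z_{T,i}$.

Order the coordinates by i.i.d. uniform times in $[0,1]$. Given that the time of $i$ is $t$, its set of predecessors has the law of $T$ conditioned on $i\notin T$. Averaging the chain rule for relative entropy over the order gives
$$
\mathrm{KL}(P\|\mu)=\int_0^1\frac1{1-t}\,\mathsf E\sum_{i\notin T}\mathrm{KL}(m_{T,i}^Z\|\mu_i)\,dt. \tag{2.7}
$$
Convexity of relative entropy now yields (2.1).

For (2.2), we may assume $\mathcal R(F)<\infty$, so that $F$ is uniformly bounded. Fix $t\in(0,1)$. Given $(T,Z)$, set $Z'_T=Z_T$ and draw $Z'_{T^c}$ afresh from the conditional law given $Z_T$. For every value of $T$, the law of $Z'$ is $P$. Therefore *each of $Z$ and $Z'$ is independent of $\delta$*, although the pair need not be.

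Let $\Delta_i(f)=f_i(Z_i)-f_i(Z_i')$. By the definition of $\xi$ and Jensen's inequality,
$$
\mathsf E\sup_f\,[f(Z)-\xi^Zf]\le\int_0^1\mathsf E\sup_f\frac1{1-t}\sum_{i\notin T}\Delta_i(f)\,dt. \tag{2.8}
$$
Because $\Delta_i(f)=0$ for $i\in T$,
$$
\frac1{1-t}\sum_{i\notin T}\Delta_i(f)=\frac1{t(1-t)}\Big[\sum_{i\le N}(t-\delta_i)f_i(Z_i)+\sum_{i\le N}(\delta_i-t)f_i(Z_i')\Big].
$$
Take the supremum of each sum separately. Condition on $Z$ in the first and on $Z'$ in the second. In both cases the $\delta_i$ remain i.i.d. Bernoulli($t$).

By Jensen's inequality we may replace $t$ in the $i$th term by an independent copy $\delta_i'$ of $\delta_i$. The variables $\delta_i-\delta'_i$ are symmetric and take values in $\{-1,0,1\}$. They are nonzero with probability $2t(1-t)$. Hence each expected supremum is at most $R_{2t(1-t)}(F)$. By symmetry about $t=1/2$ and monotonicity, (2.8) is at most
$$
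2\int_0^1\frac{R_{2t(1-t)}}{t(1-t)}\,dt\le8\int_0^{1/2}\frac{R_{2t}}{t}\,dt=8\,\mathcal R(F).\qquad\square \tag{2.9}
$$

*Proof of Theorem 2.2.* For (2.3), monotone convergence allows us to take $F$ finite. Let $H=\max_f[f-\Lambda(f)]$, and apply Theorem 2.1 to $dP=e^Hd\mu/S(F)$. By (1.1), $\xi^Zf-\Lambda(f)\le\mathrm{KL}(\xi^Z\|\mu)$ for every $f$. Hence
$$
H(Z)\le\max_f\,[f(Z)-\xi^Zf]+\mathrm{KL}(\xi^Z\|\mu).
$$
Taking expectations gives $\ln S(F)=PH-\mathrm{KL}(P\|\mu)\le8\mathcal R(F)$.

The lower bound in (2.5) is (1.1). For the upper bound, let $dP\propto e^Hd\mu$ and, given $Z$, draw $\tilde Z$ from $\xi^Z$. By (1.1) and (2.1),
$$
\ln\mu e^H\le\mathsf E[H(Z)-H(\tilde Z)]+\mathsf E[\xi^ZH-\mathrm{KL}(\xi^Z\|\mu)].
$$
The second term is at most the supremum in (2.5). By (2.4), the first is at most
$$
\mathsf E\sup_f\,[f(Z)-\xi^Zf]+\mathsf E\sup_f\,[\xi^Zf-f(\tilde Z)]\le8\mathcal R(F)+2R_1(F).
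$$
The last step uses (2.2) and ordinary symmetrization, since $\tilde Z$ has independent coordinates given $Z$. Finally, $R_1\le\mathcal R$. $\square$

*Proof of Theorem 2.3.* Take $F$ finite, and let $P$ be as in the proof of (2.3). Let $f^z$ be a measurable maximizer of $f(z)$ over $F$. By (2.7),
$$
\ln S(F)=\int_0^1\frac1{1-t}\,\mathsf E\sum_{i\notin T}\big[f_i^Z(Z_i)-\mathrm{KL}(m_{T,i}^Z\|\mu_i)\big]\,dt. \tag{2.10}
$$

*Step 1.* If $m,q,q'$ are densities and $g=\ln(q/q')$ satisfies $|g|\le B$, then
$$
\mathrm{KL}(m\|q)+\mathrm{KL}(m\|q')\ge2a\int g^2\,m. \tag{2.11}
$$
Indeed, with $\chi(x)=e^x-1-x$, we have $\mathrm{KL}(m\|q)\ge\int\chi(\ln(q/m))\,m$, and likewise for $q'$. At each point, one of $|\ln(q/m)|$ and $|\ln(q'/m)|$ is at least $|g|/2$. Since $\chi(x)\ge x^2/(2+|x|)$, (2.11) follows.

Let $Z,Z',Z''$ be conditionally i.i.d. given $(T,Z_T)$, and put $g=f^Z-f^{Z''}$. Fix $T$ and $i\notin T$, and write $m=m_{T,i}^Z$. For every $f\in F$,
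$$
\mathrm{KL}(m\|\mu_i)=mf_i+\mathrm{KL}(m\|e^{f_i}\mu_i).
$$
Average this identity over the choices $f=f^Z$ and $f=f^{Z''}$, which have the same conditional law. By (2.11),
$$
\mathsf E\,\mathrm{KL}(m\|\mu_i)\ge\mathsf Ef_i^Z(Z_i')+a\,\mathsf Eg_i(Z_i')^2 .
$$
Also $\mathsf Ef_i^{Z''}(Z_i)=\mathsf Ef_i^{Z''}(Z_i')$. So the integrand in (2.10) is at most the expectation of
$$
\frac1{1-t}\sum_{i\notin T}\big[g_i(Z_i)-g_i(Z_i')-a\,g_i(Z_i')^2\big]. \tag{2.12}
$$

*Step 2.* Let $\varphi_j(x)=x+jax^2/4$ for $0\le j\le4$, and set
$$
U_j(z)=\frac1{1-t}\sum_{i\notin T}\varphi_j(g_i(z_i)),\quad
V_j(z)=\frac1t\sum_{i\in T}\varphi_j(g_i(z_i)),\quad
A_j(z)=\sum_{i\le N}\varphi_j(g_i(z_i)).
$$
Since $V_2(Z)=V_2(Z')$, (2.12) equals
$$
[U_0-A_1](Z)+[A_1-V_2](Z)+[V_2-A_3](Z')+[A_3-U_4](Z').
$$
In each bracket take the supremum over $g\in F-F$. Then condition on its argument, which is independent of $\delta$.

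Write the term $A$ as an average over independent selectors and apply Jensen's inequality. The bracket with indices $j,j+1$ is then replaced by
$$
\frac1s\sum_{i\le N}\Big[(\eta_i-\eta_i')\psi(g_i(z_i))-\frac a8(\eta_i+\eta_i')g_i(z_i)^2\Big],\qquad\psi=\frac{\varphi_j+\varphi_{j+1}}2.
$$
Here $\eta_i,\eta_i'$ are i.i.d. Bernoulli($s$). We have $s=1-t$ for the two outer brackets and $s=t$ for the two inner ones.

Now $\eta_i+\eta'_i\ge|\eta_i-\eta_i'|$, and $\psi$ is 2-Lipschitz on $[-B,B]$. We use the contraction principle with an offset ([16]; [9, Lemma 2.3]). It says that $\mathsf E\sup_v[b(v)+\sum_i\varepsilon_i\psi(v_i)]$ does not decrease when an $L$-Lipschitz $\psi$ is replaced by $x\mapsto Lx$. So the expected supremum of the last display is at most $2O_{2t(1-t)}/s$. The four brackets sum to $4O_{2t(1-t)}/[t(1-t)]$, and integrating as in (2.9) gives (2.6). $\square$

## 3 Sanov's theorem and lower bounds

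Let $G=-G$ be a uniformly bounded class on one space, and write $\|\nu-\nu'\|_G=\sup_{g\in G}(\nu g-\nu'g)$. Subtracting constants changes neither this distance nor $S$. We may therefore assume that every $g\in G$ vanishes at a fixed point $z_0$.

Let $P_N$ be the empirical measure of $N$ i.i.d. observations from a law $\mu_1$. We consider functionals $\Psi$ on probability measures for which $\Psi(P_N)$ is measurable.

**Theorem 3.1.** *Let $K_N$ be the smallest constant such that*
$$
\Big|\ln\mathsf Ee^{N\Psi(P_N)}-N\sup_\nu\,[\Psi(\nu)-\mathrm{KL}(\nu\|\mu_1)]\Big|\le LK_N
$$
*for all $\mu_1$, all $L>0$, and all $\Psi$ that are $L$-Lipschitz in $\|\cdot\|_G$. Let $K_N'$ be the smallest constant such that $\ln S(LG)\le LK_N'$ for all $L>0$ and all $\mu=\mu_1^{\otimes N}$. Then both $K_N$ and $K_N'$ lie between $\mathrm{Rad}_N(G)/10$ and $32\,\mathrm{Rad}_N(G)$.*

Thus, uniformly over the sampling law and the scale, Sanov's theorem in Laplace form holds at exactly the rate of the uniform law of large numbers. For the uniform distance over a class of sets of VC dimension $V$, the error after dividing by $N$ is at most $CL\sqrt{V/N}$.

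For general additive classes, one might hope to replace $\mathcal R$ by $R_1$, as in the bound of [2] for the discrete cube. The next result shows that this is impossible.

**Theorem 3.2.** *For all large $N$ of the form $8^n$, there are finite sets $\Omega_i$ and a finite additive class $F$ such that, with $\mu$ uniform,*
$$
\ln S(F)\ge\frac{\ln N}{21}\,R_1(F)>0 .
$$

By (2.3) and Lemma 2.0, $\ln S(F)$ and $\mathcal R(F)$ have the same order in this example. The example also applies to (2.5). For $H=\max_f[f-\Lambda(f)]$, symmetrization and (1.1) bound the supremum in (2.5) by $2R_1(F)$. The mean-field error is therefore at least $\ln S(F)-2R_1(F)$.

### 3.1 Proof of Theorem 3.1

Let $H=N\Psi(P_N)$ and $v=\sup_\nu[\Psi(\nu)-\mathrm{KL}(\nu\|\mu_1)]$. Apply Theorem 2.1 to $dP\propto e^Hd\mu$, and put $\nu=N^{-1}\sum_i\xi_i^Z$. By convexity, $N\,\mathrm{KL}(\nu\|\mu_1)\le\mathrm{KL}(\xi^Z\|\mu)$. Hence
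$$
H(Z)\le Nv+\mathrm{KL}(\xi^Z\|\mu)+L\sup_g\sum_i[g(Z_i)-\xi_i^Zg].
$$
Taking expectations gives $\ln\mu e^H\le Nv+8L\mathcal R(G)$.

Conversely, apply (1.1) with $P=\nu^{\otimes N}$ for an arbitrary $\nu$, and symmetrize. This gives $\ln\mu e^H\ge Nv-2L\,\mathrm{Rad}_N(G)$. Together with (2.3) and Lemma 2.0, these estimates prove both upper bounds.

For the lower bounds, suppose $|g|\le B$ for all $g$, and let $e(\mu_1)=N\,\mathsf E\|P_N-\mu_1\|_G$. Take $\Psi(\nu)=L\|\nu-\mu_1\|_G$. Jensen's inequality gives $\ln\mu e^H\ge Le(\mu_1)$, and Pinsker's inequality gives $v\le L^2B^2/2$. Similarly, Jensen's inequality and Hoeffding's lemma give $\ln S(LG)\ge Le(\mu_1)-NL^2B^2/2$. Letting $L\to0$, we obtain $\min(K_N,K_N')\ge e(\mu_1)$.

Now fix $z_1,\dots,z_N$. Let $I_i,I_i'$ be i.i.d. labels, equal to $0$ with probability $1/2$ and to each $j\in\{1,\dots,N\}$ with probability $1/(2N)$. If $\mu_1$ is the law of $z_{I_1}$, then
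$$
2e(\mu_1)\ge\mathsf E\sup_g\sum_i\varepsilon_i\,[g(z_{I_i})-g(z_{I_i'})].
$$
For each $j\ge1$, keep only the first term with $(I_i,I_i')=(j,0)$. Such a term exists with probability $1-(1-1/(4N))^N>0.22$. By Jensen's inequality we may discard all other terms and then average over the labels. This leaves
$$
2e(\mu_1)\ge0.22\,\mathsf E\sup_g\sum_j\varepsilon_jg(z_j).
$$
Taking the supremum over $z_1,\dots,z_N$ completes the proof. $\square$

### 3.2 Proof of Theorem 3.2

The class has $n$ levels. All of them contribute to $S$, but on a fixed sample essentially only one can adapt to the signs. For $l\le n$, let
$$
k_l=2^{2n+l-1},\qquad Q_l=2^{N^3/k_l},\qquad K=N^3\ln2,\qquad c_l=\ln Q_l=K/k_l .
$$
Then $k_1=N^{2/3}$ and $2k_n=N$.

*Step 1.* Draw $Q_l^{k_l}=e^K$ independent uniform words from $\{1,\dots,Q_l\}^N$. The probability that some word agrees with $N$ of them, each in at least $2k_l$ places, is at most
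$$
Q_l^N\,Q_l^{k_lN}\,(2^NQ_l^{-2k_l})^N=(2^NQ_l^{1-k_l})^N<1 .
$$
Outside this event no word is drawn $N$ times. So there is a set $\mathcal C_l$ of at least $e^K/N$ words such that every word agrees in $2k_l$ or more places with fewer than $N$ members of $\mathcal C_l$.

*Step 2.* Let $\Omega_i=\prod_{l\le n}\{1,\dots,Q_l\}$. For $a=(a^1,\dots,a^n)\in\prod_l\mathcal C_l$, define
$$
f_i^a(x)=\sum_{l\le n}c_l\,\mathbf 1\{x^j=a_i^j\text{ for all }j\le l\}.
$$
Splitting according to the length of the matching prefix gives $\mu_ie^{f_i^a}\le n+1$. Viewing $a$ as a point of $\Omega$, we have $\mu(\{a\})e^{f^a(a)}=1$. Therefore, for large $N$,
$$
\ln S(F)\ge n(K-\ln N)-N\ln(n+1)\ge nK/2 .
$$

*Step 3.* Fix $z\in\Omega$ and let $A_l=\{i:z_i^j=a_i^j\text{ for all }j\le l\}$. These sets decrease in $l$, and
$$
\sum_i\varepsilon_if_i^a(z_i)=\sum_lc_l\sum_{i\in A_l}\varepsilon_i .
$$
Let $l_*$ be the first $l$ with $|A_l|<2k_l$, or $n+1$ if there is none. The levels $l\ge l_*$, if any, contribute at most $2k_{l_*}\sum_{l\ge l_*}c_l\le4K$.

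For $l<l_*$, each of $a^1,\dots,a^l$ lies in a list of fewer than $N$ words determined by $z$. So $A_l$ belongs to a family of at most $N^n$ sets determined by $z$, which we may take to include $\emptyset$. By the maximal inequality for subgaussian variables, the expected supremum of the contribution of these levels is at most
$$
\sqrt{2Nn\ln N}\,\sum_lc_l\le2KN^{-1/6}\sqrt{2n\ln N}\le K
$$
for large $N$. Thus $R_1(F)\le5K$. Also $R_1(F)>0$, since $F$ has distinct members. As $n/10\ge(\ln N)/21$, the result follows. $\square$

## 4 Stochastic Lipschitz conditions for hidden variable models

Let $W_1,\dots,W_N$ be independent. Under $f$, suppose $W_i$ has density $e^{f_i}/\mu_ie^{f_i}$ with respect to a known measure $\mu_i$. Only $Y_i=\pi_i(W_i)$ is observed, where $\pi_i$ is any measurable map into a standard Borel space. Observation noise can be included as a component of $W_i$.

Let $p_{f,i}$ be the density of $Y_i$ with respect to the image of $\mu_i$. It is obtained by integrating the density of $W_i$ against a fixed regular conditional law of $\mu_i$ given $Y_i$. With $f^*$ the true value, put
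$$
\ell(f)=-\sum_{i\le N}\ln p_{f,i}(Y_i),\qquad h^2(f)=\sum_{i\le N}\int\big(\sqrt{p_{f,i}}-\sqrt{p_{f^*,i}}\big)^2 .
$$

**Theorem 4.1.** *Let $F$ be an additive class, not necessarily containing $f^*$. Let $K=8\mathcal R(F)$, or let $K$ be the right side of (2.6) when Theorem 2.3 applies. For $q\in(0,1)$, with probability at least $1-q$,*
$$
\ell(f)-\ell(f^*)\ge\tfrac12h^2(f)-2K-2\ln(1/q)\qquad\text{for all }f\in F.
$$
*In particular, if $f^*\in F$, then on this event any maximum likelihood estimator satisfies $h^2(\hat f)\le4K+4\ln(1/q)$.*

The bound is the same whatever is hidden. For instance, let $G$ consist of linear combinations of indicators of open half-spaces in $\mathbb R^d$, with coefficients of $\ell_1$ norm at most $B$. Then $\mathrm{Rad}_N(G)\le CB\sqrt{dN}$, so
$$
N^{-1}h^2(\hat f)\le CB\sqrt{d/N}+4N^{-1}\ln(1/q)
$$
for all base measures and all observation maps. For fully observed energy models, bounds of this type appear in [10].

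We now turn to linear covariates. Let $X_i(w)$ be a $k\times p$ matrix depending measurably on $w\in\Omega_i$. Let $D\subset\mathbb R^p$ be any set, and let $\Gamma$ be a set of measurable links $\gamma=(\gamma_1,\dots,\gamma_N)$. The model is
$$
f_i(w)=\gamma_i(X_i(w)u,\,w),\qquad(\gamma,u)\in\Gamma\times D,
$$
with true value $(\gamma^*,\theta)\in\Gamma\times D$.

**Assumption 1.** There are $M_X,L>0$ such that every column of every $X_i(w)$ has Euclidean norm at most $M_X$. For $\gamma\in\Gamma$, each $\gamma_i(0,\cdot)$ is bounded, and each $\gamma_i(\cdot,w)$ is $L$-Lipschitz in the Euclidean norm.

Equip $\Gamma$ with the distance
$$
d(\gamma,\gamma')=\sup_{i,\,w,\,u\in D}|(\gamma_i-\gamma_i')(X_i(w)u,w)|.
$$
Let $H_\Gamma(\epsilon)$ be the logarithm of the least number of sets of diameter at most $\epsilon$ that cover $\Gamma$. Define
$$
J(\epsilon)=\int_0^\epsilon\sqrt{H_\Gamma(s)}\,ds,\qquad e_N=\inf_{\epsilon>0}\big[H_\Gamma(\epsilon)+\sqrt N\,J(\epsilon)\big].
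$$
If the link is known, then $e_N=0$.

**Theorem 4.2 (One-sided local stochastic Lipschitz condition).** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds and $e_N<\infty$. For $q\in(0,1)$, set*
$$
\lambda_0=C_0LM_X\sqrt{N\ln(2p)},\qquad E_q=C_0\,[e_N+\ln(e/q)].
$$
*Then with probability at least $1-q$, for all $(\gamma,u)\in\Gamma\times D$,*
$$
\ell(\gamma,u)-\ell(\gamma^*,\theta)\ge\tfrac12h^2(\gamma,u)-\lambda_0\|u-\theta\|_1-E_q. \tag{4.1}
$$

The hidden variable model of [9] is the case $k=1$ with the known link $\gamma_i=\ln g_i$. Here $\lambda_0$ involves only the Lipschitz constant of $\ln g_i$. It does not involve the radius of $D$, the range of $g_i$, or the smoothness of $g_i'$.

For several combinations $x^\top u_1,\dots,x^\top u_k$, the matrix $X_i$ is block diagonal and we can take $M_X=\sup\|x\|_\infty$. Then, for given $L$, $k$ enters $\lambda_0$ only through $\ln p$.

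Unlike the bounds in [9], (4.1) is one-sided. It applies to correctly specified likelihoods, and it has $h^2/2$ in place of the expected excess loss. This is enough for the Lasso.

### 4.1 Preliminaries

The first lemma passes from $S(F)$ to the observed likelihood. It is an auxiliary step in the line of the risk bounds by code length in [4, 7, 14].

**Lemma 4.3.** *Under $f^*$,*
$$
\mathsf E\sup_{f\in F}\exp\Big\{\tfrac14h^2(f)-\tfrac12[\ell(f)-\ell(f^*)]\Big\}\le S(F).
$$

The second lemma uses generic chaining in the manner of [26].

**Lemma 4.4.** *Under Assumption 1, let $F$ be the class given by $\gamma\in\Gamma_0$ and $u\in D$ with $\|u-\theta\|_1\le r$, where $\Gamma_0\subset\Gamma$ has diameter at most $\epsilon$. Then, for an absolute constant $C_1\ge1$,*
$$
8\,\mathcal R(F)\le C_1\sqrt N\,\big[J(\epsilon)+LM_Xr\sqrt{\ln(2p)}\big].
$$

### 4.2 Proofs

Theorem 4.1 follows from Lemma 4.3, Markov's inequality, and (2.3) or (2.6).

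To prove Theorem 4.2, choose $\epsilon$ with $H_\Gamma(\epsilon)+\sqrt NJ(\epsilon)\le e_N+1$. Cover $\Gamma$ by $e^{H_\Gamma(\epsilon)}$ sets $\Gamma_c$ of diameter at most $\epsilon$; this way of splitting a model goes back to [20]. Put $b=C_1LM_X\sqrt{N\ln(2p)}$.

For $j\ge1$, let $F_{c,j}$ be the class given by $\gamma\in\Gamma_c$ and $\|u-\theta\|_1\le j/b$. It is separable in the uniform norm. By Lemma 4.4,
$$
8\mathcal R(F_{c,j})\le C_1\sqrt NJ(\epsilon)+j .
$$
Apply Theorem 4.1 to $F_{c,j}$ with failure probability $qe^{-H_\Gamma(\epsilon)-j}$. These probabilities sum to less than $q$.

Every $(\gamma,u)$ belongs to some $F_{c,j}$ with $j\le1+b\|u-\theta\|_1$. Hence, outside the exceptional events,
$$
\ell(\gamma,u)-\ell(\gamma^*,\theta)\ge\tfrac12h^2(\gamma,u)-4b\|u-\theta\|_1-2\big[C_1\sqrt NJ(\epsilon)+H_\Gamma(\epsilon)+2+\ln(1/q)\big].
$$
This gives (4.1). $\square$

## 5 Lasso with hidden covariates and unknown link

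Consider the estimator
$$
(\hat\gamma,\hat\theta)=\mathop{\arg\min}_{(\gamma,u)\in\Gamma\times D}\{\ell(\gamma,u)+\lambda\|u\|_1\}.
$$
We use only that its objective value does not exceed the value at $(\gamma^*,\theta)$. Let $s$ be the number of nonzero coordinates of $\theta$, and put
$$
\Delta(\gamma,u)=h^2(\gamma,u)+\lambda\|u-\theta\|_1 .
$$

**Theorem 5.1.** *In the setting of Theorem 4.2, let $\lambda\ge2\lambda_0$. With probability at least $1-q$,*
$$
\Delta(\hat\gamma,\hat\theta)\le4\lambda\|\theta\|_1+2E_q. \tag{5.1}
$$
*Suppose in addition that, for some $\kappa,\rho>0$, the following conditions hold.*

1. *(Restricted identifiability) $\Delta(\gamma,u)\ge\kappa^2N\min(\|u-\theta\|_2,\rho)^2$ for all $(\gamma,u)\in\Gamma\times D$.*
2. *(Sample size) $4\lambda\|\theta\|_1+2E_q<\kappa^2\rho^2N$.*

*Then, on the same event,*
$$
\kappa^2N\|\hat\theta-\theta\|_2^2\le\Delta(\hat\gamma,\hat\theta)\le\frac{16\lambda^2s}{\kappa^2N}+4E_q. \tag{5.2}
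$$

Condition 1 plays the role of the restricted eigenvalue and quadratic lower bound conditions in [5, 9]. When the link is unknown, it also requires $D$ to fix a normalization of the linear combinations.

Suppose the link is known, $\lambda=2\lambda_0$, and $L,M_X,\kappa,\rho,q,\|\theta\|_2$ are of constant order. Then Condition 2 holds once $N$ exceeds a constant multiple of $s\ln p$. The squared error is $O(s\ln p/N)$, and $D$ may be unbounded.

**Example 5.1.** Let a binary response $y$ have log odds $g(x^\top u_1,\dots,x^\top u_k)$. Assume that $\|x\|_\infty$ is bounded and that all index values lie in a fixed cube. Let $g$ range over a Hölder ball of order $\beta$ on this cube, with $\beta\ge1$ and $\beta>k/2$. The covariates may be fixed, or random with a known law and observed only in part. Take
$$
\gamma_i(t,w)=y\,g(t)-\ln(1+e^{g(t)}).
$$
This is 1-Lipschitz in the value $g(t)$. By the entropy bound for Hölder balls, $H_\Gamma(\epsilon)=O(\epsilon^{-k/\beta})$, and so $e_N=O(N^{k/(2\beta+k)})$. For $\lambda=2\lambda_0$ and fixed $q$ and $\kappa$, Conditions 1 and 2 give
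$$
N^{-1}h^2(\hat\gamma,\hat\theta)+\|\hat\theta-\theta\|_2^2=O\Big(\frac{s\ln p}N+N^{-2\beta/(2\beta+k)}\Big).
$$
These are the usual rates of sparse linear regression and of nonparametric regression in $k$ dimensions, with no further logarithms. For regression with $k=1$ and observed covariates, [1] obtains such prediction rates up to logarithms, without an identifiability condition. We do not claim that the second term is optimal for estimating $\theta$ alone, nor that the estimator is easy to compute.

### 5.1 Proof of Theorem 5.1

The argument follows [5]. Let $v=\hat\theta-\theta$. By (4.1), $\lambda_0\le\lambda/2$, and the definition of the estimator,
$$
\tfrac12\Delta(\hat\gamma,\hat\theta)\le\lambda\big(\|v\|_1+\|\theta\|_1-\|\hat\theta\|_1\big)+E_q .
$$
The expression in parentheses is at most $2\|\theta\|_1$, which gives (5.1). Coordinates outside the support of $\theta$ contribute nothing to it, so it is also at most $2\sqrt s\,\|v\|_2$.

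Write $\Delta=\Delta(\hat\gamma,\hat\theta)$. Conditions 1 and 2 together with (5.1) force $\|v\|_2<\rho$. Hence $\kappa^2N\|v\|_2^2\le\Delta$, and
$$
\Delta\le4\lambda\sqrt{\frac{s\Delta}{\kappa^2N}}+2E_q\le\frac\Delta2+\frac{8\lambda^2s}{\kappa^2N}+2E_q .
$$
This is (5.2). $\square$

## Appendix: miscellaneous proofs

*Proof of Lemma 2.0.* For fixed $z$, Jensen's inequality shows that $\mathsf E\sup_f\sum_{i\in T}\varepsilon_if_i(z_i)$ increases with $T$. Hence $R_t$ is nondecreasing and $R_t\le\min(1,Nt)R_1$. Moving the expectation over $\delta$ inside the supremum gives $R_t\ge tR_1$. Integrating these inequalities gives the two bounds on $\mathcal R$. Taking $T=\{i\}$ shows that $|f_i-f_i'|\le2R_1$ for all $f,f'\in F$, which gives uniform boundedness.

For a class $G$ and $1\le m\le N$, repeat each of $m$ points $k=\lfloor N/m\rfloor\ge N/(2m)$ times. A sum of $k$ signs is symmetric and has mean absolute value at least $\sqrt{k/2}$ [21]. Jensen's inequality therefore gives $\mathrm{Rad}_N\ge\sqrt{k/2}\,\mathrm{Rad}_m$, so that $\mathrm{Rad}_m\le2\sqrt{m/N}\,\mathrm{Rad}_N$. Averaging over $m=\sum_i\delta_i$ yields $R_t\le2\sqrt t\,\mathrm{Rad}_N$. Hence $\mathcal R\le4\,\mathrm{Rad}_N$. $\square$

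*Proof of Lemma 4.3.* Consider first one coordinate, with positive densities $p_f$ and $p^*$. Let $\rho_f=\int\sqrt{p_fp^*}$. We claim that for any weights $a_f\ge0$,
$$
\int\sup_f\frac{2a_f}{1+\rho_f}\sqrt{p_fp^*}\le\int\sup_fa_fp_f. \tag{A.1}
$$
If the right side is $0$ or $\infty$ there is nothing to prove. Otherwise, by homogeneity, assume that $\bar p=\sup_fa_fp_f$ is a density. Then $a_f\sqrt{p_f}\le\sqrt{a_f\bar p}$ and $\sqrt{a_f}\le\int\sqrt{\bar pp_f}$.

By the inequality $xy\le(x+y)^2/4$ and Cauchy–Schwarz,
$$
\sqrt{a_f}\int\sqrt{\bar pp^*}\le\frac14\Big(\int\sqrt{\bar p}\,\big(\sqrt{p_f}+\sqrt{p^*}\big)\Big)^2\le\frac{1+\rho_f}2 .
$$
So the integrand on the left of (A.1) is at most $\sqrt{\bar pp^*}/\int\sqrt{\bar pp^*}$. This proves the claim.

Apply (A.1) to each coordinate in turn, absorbing the factors from the other coordinates into $a_f$. By Tonelli's theorem,
$$
\int\sup_f\prod_i\frac{2\sqrt{p_{f,i}\,p_{f^*,i}}}{1+\rho_{f,i}}\le\int\sup_f\prod_ip_{f,i}=\mathsf E_\mu\sup_f\mathsf E_\mu\big[e^{f(W)-\Lambda(f)}\mid Y\big]\le S(F).
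$$
Finally, if $h_i^2=2-2\rho_{f,i}$ is the $i$th term of $h^2(f)$, then $2/(1+\rho_{f,i})=(1-h_i^2/4)^{-1}\ge e^{h_i^2/4}$. $\square$

*Proof of Lemma 4.4.* We use the following facts about Talagrand's functional $\gamma_2$ [25, Chapter 2].

* The expected Rademacher supremum over $V\subset\mathbb R^m$ is at most $C\gamma_2(V,\ell_2)$.
* By the majorizing measure theorem, $\gamma_2(V,\ell_2)$ is at most $C$ times the expected Gaussian supremum over $V$.
* For any metric space, $\gamma_2$ is at most $C$ times Dudley's entropy integral.
* For a product with the sum metric, $\gamma_2$ is at most $C$ times the sum of its values on the factors. This follows by taking products of admissible partitions, shifted by one index.

Fix $w\in\Omega$ and a set $T$ of $m$ indices. The Euclidean distance between the vectors $(f_i(w_i))_{i\in T}$ given by $(\gamma,u)$ and by $(\gamma',u')$ is at most
$$
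\sqrt m\,d(\gamma,\gamma')+L\Big(\sum_{i\in T}\|X_i(w_i)(u-u')\|_2^2\Big)^{1/2}.
$$
Let $\zeta_i$ be independent standard Gaussian vectors in $\mathbb R^k$. The facts above give
$$
\mathsf E\sup_f\sum_{i\in T}\varepsilon_if_i(w_i)\le C\sqrt m\,J(\epsilon)+CLr\,\mathsf E\Big\|\sum_{i\in T}X_i(w_i)^\top\zeta_i\Big\|_\infty .
$$
Each coordinate of the last sum is centered Gaussian with variance at most $mM_X^2$. So the last expectation is at most $M_X\sqrt{2m\ln(2p)}$.

For the random set $T=\{i:\delta_i=1\}$ we have $\mathsf E\sqrt{|T|}\le\sqrt{tN}$. Therefore
$$
R_t(F)\le C\sqrt{tN}\,\big[J(\epsilon)+LM_Xr\sqrt{\ln(2p)}\big].
$$
Integrating against $dt/t$ finishes the proof. $\square$
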